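\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\fR}{\mathfrak R}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf The price of approximate low rank in predicting multiple binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of $q$ binary responses from $p$ shared covariates, given a fixed design and $m$ observed responses. Under a margin condition with parameter $h$, a Bayes matrix of rank $r$ can be learned at rate $d/(mh)$ up to logarithms, where $d=r\max(p,q)$. We show that this rate does not extend to an oracle inequality with leading constant one when the Bayes matrix has arbitrary rank. For uniformly sampled entries and the worst design with sufficiently many rows, the minimax regret against the best rank-$r$ classifier is $\min\{1,\sqrt{d/m},\sqrt{d\,pq}/(mh)\}$ up to logarithms. We also find the remainder for every leading constant in $[1,5/4]$, and we treat complete responses when $h$ is small and there are at least $p$ rows. For noiseless responses and an unknown sampling distribution, we find the worst-case remainder up to absolute constants. The main construction is an explicit distribution on $\mathbb R^p$ under which order $p/\log^2p$ noiseless examples of a halfspace give, in the worst case, an advantage of only $O(\log p/\sqrt p)$ over guessing.
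\end{abstract}

\paragraph*{Keywords:} binary responses, low-rank predictors, sharp oracle inequalities, minimax lower bounds, missing data.

\section{Introduction}

Reduced-rank methods let several responses share statistical strength through a few linear combinations of the covariates. For binary responses, estimation in logistic models of this kind was studied in \cite{luo,park}. Mai \cite{mai} considered misclassification directly, building on work for 1-bit matrix completion \cite{ca}. Under a margin assumption and a condition on the hinge risk, his pseudo-posterior has risk at most $2.5$ times that of the Bayes matrix $M^B$, plus a term of order $\operatorname{rank}(M^B)(p+q)/m$ up to logarithms.

Exact low rank is well understood. Empirical risk minimization removes the factor $2.5$ \cite{mn}, and a minimax lower bound for 1-bit matrix completion is given in \cite{acl}. However, the motivation and half of the simulations in \cite{mai} concern matrices that are only approximately of low rank. For these, a bound involving $\operatorname{rank}(M^B)$ shows no gain over fitting each response separately. The natural improvement would be to do as well as the best classifier of rank $r$, up to a remainder of order $r(p+q)/m$, whatever the rank of $M^B$.

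Earlier results on misspecified classification do not decide whether this is possible. Lecu\'e \cite{lecue} found the optimal aggregation rate under a margin assumption, and Ben-David and Urner \cite{bu} showed that slow rates persist without noise. These lower bounds leave the Bayes rule unconstrained, whereas here it is linear and can itself be learned at a fast rate. For a class of finite diameter (the largest number of points at which two classifiers differ), fast rates follow by memorizing labels \cite{bu,bz}. Ben-David, Hanneke, Mansouri and Shaeiri \cite{bhms} recently showed that, without noise, the diameter enters through its cube root. In our problem the diameter grows with the number of rows. Finally, the problem is an instance of comparative learning \cite{hp}, with linear classifiers as the source class and low-rank ones as the benchmark.

In this work we show that the improvement is impossible, and we determine what can be achieved. With incomplete responses, leading constant one multiplies the fast remainder by $\sqrt{\min(p,q)/r}$ in the worst case, up to logarithms. This holds for all estimators, even when the responses are noiseless and the observed entries are drawn uniformly.

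The difficulty is that a lower bound must rule out even weak learning of $M^B$. For familiar designs, a small fraction of $p$ examples already predicts a halfspace noticeably better than chance, and this gain can offset the regret. We construct a design, from Vandermonde and Hadamard matrices, on which the gain nearly vanishes. Its halfspaces encode increasing maps, and we draw these maps so that two independent copies rarely meet.

Section \ref{sec:main} states the problem and the results. Section \ref{sec:disc} discusses their scope. The proofs are in Appendix \ref{sec:proofs}.

\section{Problem and method}\label{sec:main}

\subsection{Problem statement}

Let $X\in\mathbb R^{n\times p}$ be a fixed, known design. Write $[k]=\{1,\dots,k\}$ and set $\sign(0)=1$. A response $Y\in\{-1,1\}$ at entry $(i,j)\in[n]\times[q]$ has mean $g_{ij}$. Responses are independent given the entries at which they are observed. We consider three observation schemes.
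\begin{itemize}
\item[(C)] Every entry is observed once, so $m=nq$.
\item[(U)] We observe $m$ independent, uniformly drawn entries.
\item[(A)] We observe $m$ independent entries from an arbitrary unknown distribution $\Pi$.
\end{itemize}
Under (C) and (U), let $\Pi$ be uniform. The risk of $f\in\{-1,1\}^{n\times q}$ is $R(f)=\mathbb P(Y\ne f_{\mathcal O})$, where $Y$ is a fresh response at $\mathcal O\sim\Pi$. Its empirical counterpart is $R_m(f)$.

\begin{assume}\label{ass}
For a given $h\in(0,1]$, there is $M^B\in\mathbb R^{p\times q}$, of any rank, such that $f^B=\sign(XM^B)$ satisfies $g_{ij}f^B_{ij}\ge h$ for all $i,j$.
\end{assume}

The excess risk $\cE(f)=R(f)-R(f^B)$ then satisfies
\begin{equation}\label{margin}
\Pi(f\neq f^B)\le \cE(f)/h .
\end{equation}
This is the margin assumption of \cite{mai} with constant $1/h$. The case $h=1$ is noiseless.

Fix $p,q\ge2$ and $1\le r\le\min(p,q)$, and put
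\[
\cF_r=\{\sign(XM):\operatorname{rank}M\le r\},\quad
\cE_r=\min_{f\in\cF_r}\cE(f),\quad
d=r\max(p,q),\quad \kappa=\frac{pq}{d}.
\]
For $\delta\in[0,1/4]$, the best remainder in an oracle inequality with leading constant $1+\delta$ is
\[
\fR_\delta(X)=\inf_{\hat f}\,\sup\,\big\{\E\,\cE(\hat f)-(1+\delta)\cE_r\big\}.
\]
The supremum is over all $g$ satisfying Assumption \ref{ass}, and also over $\Pi$ under (A). The infimum is over all randomized estimators with values in $\{-1,1\}^{n\times q}$. In particular, $\fR_0(X)$ is the minimax regret against the best rank-$r$ classifier. Our rates are expressed through
\[
\psi(t)=\min\Big\{1,\ \sqrt{\frac dm},\ \frac{d}{mh}\sqrt{\min(t,\delta^{-2})}\Big\},
\]
where $0^{-2}=\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Estimation procedures}

Three estimators will show that the lower bound is sharp. The first minimizes $R_m$ over $\cF_r$. The second, $\hat f_{\rm pen}$, minimizes $R_m(f)+\operatorname{pen}(k)$ over $1\le k\le\min(p,q)$ and $f\in\cF_k$. Here
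\[
\operatorname{pen}(k)=\frac{A\log(enm)}{mh}\sqrt{k\max(p,q)\,pq},
\]
and $A$ is a large absolute constant.

The third, $\hat f_{\rm maj}$, is defined under (C). Project the matrix $4Y/h^2$ in Frobenius norm onto the convex hull of $\cF_r$, and write the projection as the mean of a distribution $\hat\rho$ on $\cF_r$. Draw $f,f'$ independently from $\hat\rho$ and return the entrywise majority of $f$, $f'$ and $Y$. The idea of settling disagreements within an aggregate by the observed labels is taken from \cite{bz}.

\subsection{Theoretical results}

Our main result is the following lower bound.

\begin{theorem}\label{th:main}
Consider scheme (C) or (U). Suppose that $n\ge p$ and $\nu:=nq/(mh^2)\ge512$. There is an explicit design $X\in\mathbb R^{n\times p}$, depending on the parameters, such that
\[
\fR_\delta(X)\ \ge\ \frac{c}{\log^3(e\kappa)}\,\psi\big(\min(\kappa,\nu)\big).
\]
The bound holds already when the responses are the Bayes labels flipped independently with a common, known probability.
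\end{theorem}

The upper bounds use standard techniques.

\begin{proposition}\label{pr:upper}
For every design and each scheme, $\fR_\delta(X)\le C\log(enm)\,\psi(\kappa)$. Under (C), $\psi(\kappa)$ may be replaced by $\psi(\min(\kappa,h^{-2}))$. Moreover, under Assumption \ref{ass},
\[
\E R(\hat f_{\rm pen})\le\min_{1\le k\le\min(p,q)}\Big\{\min_{f\in\cF_k}R(f)+3\operatorname{pen}(k)\Big\}.
\]
\end{proposition}

Since $\nu=h^{-2}$ under (C), the two bounds combine as follows.

\begin{corollary}
Let $n\ge p$. Up to the logarithmic factors above, the supremum of $\fR_\delta(X)$ over $X\in\mathbb R^{n\times p}$ is of order
\begin{align*}
&\psi(\kappa) &&\text{under (U), if } nq\ge\max(512,\kappa)\,mh^2,\\
&\psi\big(\min(\kappa,h^{-2})\big) &&\text{under (C), if } h\le1/23 .
\end{align*}
\end{corollary}

\begin{remark}
Under (U), in this range, a leading constant $1+\delta$ costs a factor $1/\delta$ in the fast remainder, until the cost saturates at $\sqrt\kappa$. For $\delta=0$, the margin assumption gives essentially no improvement on the slow rate until $m\approx pq/h^2$, the sample size needed to learn the responses separately. For example, if $p=q$, $r=h=1$ and $m\ge p^2$, the regret is $p^{3/2}/m$ up to logarithms, compared with $p/m$ under exact low rank.
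\end{remark}

The construction has a consequence for a single response.

\begin{proposition}\label{pr:aon}
For every $p\ge2$ there is an explicit list of at most $2p^2$ points in $\mathbb R^p$ with the following property. Any learner that receives at most $cp/\log^2p$ noiseless examples drawn uniformly from the list has, for some homogeneous halfspace, expected error at least
\[
\frac12-\frac{C\log p}{\sqrt p}
\]
on a fresh point from the list.
\end{proposition}

\begin{remark}
With $t\le p$ examples, one can gain an advantage of order $t/p$ over guessing on the coordinate vectors, and of order $\sqrt{t/p}$ on Gaussian covariates. In Proposition \ref{pr:aon} the advantage stays polynomially small until $t$ is nearly $p$, although $Cp$ examples suffice for error $1/10$. Such behaviour is classical for parities; see \cite{gks} on the sample complexity of weak learning. Here it occurs for halfspaces under a known distribution.
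\end{remark}

\subsection{Dealing with an unknown sampling distribution}

The design in Theorem \ref{th:main} has entries of exponentially different sizes, and we do not claim that its instances satisfy the hinge condition of \cite{mai}. Under scheme (A), a second construction avoids both issues and removes the logarithms.

\begin{theorem}\label{th:A}
Consider scheme (A) with $h=1$. Every design satisfies $\fR_\delta(X)\le C\psi(\kappa)$. There is an integer design, with at most $Cp^2\kappa^3$ rows and entries bounded by $C\kappa^2$, such that
\[
\fR_\delta(X)\ge c\,\psi(\kappa).
\]
This lower bound holds already for instances in which the entries of $M^B$ are bounded by $\kappa$ and $Y(XM^B)_{\mathcal O}\ge1$ almost surely.
\end{theorem}

In these instances $M^B$ has zero hinge risk, so both assumptions of \cite{mai} hold.

\section{Discussion and conclusion}\label{sec:disc}

Our results do not contradict those of \cite{mai}, which involve the actual rank of $M^B$. They show how far such bounds extend to approximate low rank. A leading constant above one is compatible with the remainder $r(p+q)/(mh)$, up to logarithms. Leading constant one can cost a polynomial factor, and no choice of prior, loss or temperature avoids it.

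The lower bounds concern worst-case designs, and we make no claim that our estimators are computationally efficient. Two questions remain open. The first is whether Theorem \ref{th:main} holds with polynomially bounded matrices and unit margin. The second is the exact dependence on $n$ under (U) when $nq<\kappa mh^2$.

\appendix
\section{Proofs}\label{sec:proofs}

We begin with three lemmas. The first gives increasing maps with exponential intersection tails and nearly linear range. This property of random paths was studied in \cite{bpp} and used for detection lower bounds in \cite{achz}.

\begin{lemma}\label{le:paths}
For every integer $s\ge2$ there are an integer $P_s\le27s\log^2(es)$ and a random strictly increasing map $T:[s]\to[P_s]$ with the following property. If $T'$ is an independent copy and $N=\#\{i:T(i)=T'(i)\}$, then $\E e^N\le8$.
\end{lemma}

\begin{proof}
Put $H=\sum_{i\le s}1/i\le\log(es)$ and $J=\lceil12H\rceil$. Let $U_1,\dots,U_s$ be independent and uniform on $(0,1)$, and let $V_i=\min(s,\lfloor1/U_i\rfloor)$. Then $\E V_i=H$ and $1/V_i\le 1/s+2U_i$. Given the $V_i$, draw $\xi_i$ independently and uniformly from $[JV_i]$. Set $T(i)=\xi_1+\dots+\xi_i$.

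Condition on $V_1,\dots,V_i$ and on all of $\xi_1,\dots,\xi_i$ except one with the largest $V_k$. This gives, for every $x$,
\[
\mathbb P(T(i)=x)\le\frac1J\,\E\Big[\frac1s+2\min_{k\le i}U_k\Big]\le\frac3{Ji}.
\]
Hence $\sum_{i\le s}\mathbb P(T(i)=T'(i))\le1/4$. The process $T-T'$ is a random walk. Summing over the gaps between $k$ meeting times therefore yields $\E\binom Nk\le4^{-k}$, and so
\[
\E\,3^N=\sum_{k\ge0}2^k\,\E\binom Nk\le2 .
\]
Finally, $\E T(s)\le sJH$. With $P_s=\lceil2sJH\rceil\le27sH^2$, the event $T(s)\le P_s$ has probability at least $1/2$. Conditioning both copies on this event multiplies the bound by at most $4$.
\end{proof}

The next lemma realizes every increasing map by a halfspace. It uses the classical Newton polygon device of making one monomial dominate.

\begin{lemma}\label{le:real}
For every strictly increasing $T:[s]\to[P]$ there is $w^T\in\mathbb R^P$ such that
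\[
\sign\Big(\sum_{l=1}^P\varepsilon_l\,w^T_l\,16^{il}\Big)=\varepsilon_{T(i)}
\qquad\text{for all } i\in[s],\ \varepsilon\in\{-1,1\}^P .
\]
\end{lemma}

\begin{proof}
Let $w^T$ vanish outside the range of $T$. Set $w^T_{T(1)}=1$ and
\[
w^T_{T(k)}=w^T_{T(k-1)}\,16^{-(k-1/2)(T(k)-T(k-1))},\qquad 2\le k\le s .
\]
In absolute value, the ratio of the $k$th nonzero term of the sum to the previous one is $16^{(i-k+1/2)(T(k)-T(k-1))}$. This is at least $4$ for $k\le i$ and at most $1/4$ for $k>i$. The other terms thus total at most $2\sum_{j\ge1}4^{-j}=2/3$ times the $i$th.
\end{proof}

The last lemma turns a second moment bound into a bound on prediction. The argument is adapted from work on all-or-nothing phenomena \cite{rxz,nz}.

\begin{lemma}\label{le:info}
Consider scheme (C) or (U). Let $\mathcal A$ be a set of $\alpha nq>0$ entries, and write $\langle f,f'\rangle=|\mathcal A|^{-1}\sum_{x\in\mathcal A}f_xf'_x$. Let $f$ be a random sign matrix equal to $1$ outside $\mathcal A$, and let the data be generated with $g=hf$. If $f'$ is an independent copy of $f$, then every estimator satisfies
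\[
\big(\E\langle\hat f,f\rangle\big)^2\le\frac{2}{m\alpha h^2}\log\E\exp\big(2m\alpha h^2\langle f,f'\rangle\big).
\]
\end{lemma}

\begin{proof}
Let $\bar f$ be the posterior mean of $f$. By Cauchy--Schwarz, the left side is at most $\E\langle\bar f,\bar f\rangle$.

Append to the data $m$ fresh observations at uniformly drawn entries. Let $\bar P$ be the law of the enlarged data. Let $P_0$ be its law when all responses in $\mathcal A$ are replaced by fair signs. Given $f$, the likelihood ratio with respect to $P_0$ is $L_f=\prod(1+hYf_{\mathcal O})$, the product being over the observations in $\mathcal A$.

Each uniformly drawn observation contributes to $\E_0[L_fL_{f'}]$ the nonnegative factor $1+\alpha h^2\langle f,f'\rangle$. A complete matrix contributes $\prod_{x\in\mathcal A}(1+h^2f_xf'_x)$. By Jensen's inequality and $1+x\le e^x$, the Kullback--Leibler divergence satisfies, in both schemes,
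\[
\mathcal K(\bar P,P_0)\le\log\E\,\E_0[L_fL_{f'}]\le\log\E\exp\big(2m\alpha h^2\langle f,f'\rangle\big).
\]

Now expand $\mathcal K(\bar P,P_0)$ by the chain rule. Let $\bar f_t$ be the posterior mean just before the $t$th appended observation. A sign with mean $u$ has divergence at least $u^2/2$ from a fair sign. That observation therefore contributes at least $\frac12\alpha h^2\E\langle\bar f_t,\bar f_t\rangle$, which is at least $\frac12\alpha h^2\E\langle\bar f,\bar f\rangle$ by Jensen's inequality. Summing over $t\le m$ proves the claim.
\end{proof}

\subsection{Proof for Theorem \ref{th:main}}

We assume $mh^2\ge d$ until Step 6.

\paragraph{Step 1: parameters.}
Put $\Lambda=\log(e\kappa)$ and
\[
S=\min\{\kappa,\nu,\delta^{-2},mh^2/d\}\ge1,\qquad
s=\max\{1,\lfloor2^{-15}S/\Lambda^2\rfloor\},\qquad \beta=s^{-1/2}.
\]
Set $P_1=0$. If $s\ge2$, then $s+P_s\le28s\Lambda^2<S/1024$ and $\delta\le\beta/4$. Thus in all cases
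\[
s+P_s\le\kappa,\qquad P_s<\nu/1024,\qquad \delta(1-\beta)\le\beta/4 .
\]
Define
\[
(a,b)=\begin{cases}(rs,\ q)&\text{if }q\ge p,\\
\big(s\lfloor p/(s+P_s)\rfloor,\ rs\big)&\text{if }q<p,\end{cases}
\qquad d'=\frac{ab}{s}.
\]
Then $s$ divides $a$, and
\[
\frac as(s+P_s)\le p,\qquad a\le n,\qquad b\le q,\qquad \frac{d}{56\Lambda^2}\le d'\le d .
\]
Let $Q_1$ be the largest power of two not exceeding $\nu/512$. Let $Q_2$ be the product of the largest powers of two not exceeding $n/a$ and $q/b$, so that $Q_2>nq/(4ab)$. We can write $Q:=\min(Q_1,Q_2)=2^{k_1}2^{k_2}$ with $a2^{k_1}\le n$ and $b2^{k_2}\le q$. Since $ab\le dS\le mh^2$, we have $Q_2>\nu/4$. Hence $Q=Q_1>\nu/1024>P_s$.

\paragraph{Step 2: the design.}
Index $a2^{k_1}$ of the rows by $(\ell,i,y)\in[a/s]\times[s]\times\mathbb F_2^{k_1}$, and $b2^{k_2}$ of the responses by $(v,z)\in[b]\times\mathbb F_2^{k_2}$. Let $\mathcal A$ be the resulting rectangle of entries. It splits into $ab$ \emph{cells} $(\ell,i,v)$ of $Q$ entries each, so $\alpha=abQ/(nq)$.

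As $Q>P_s$, we can fix distinct nonconstant characters $\chi_l(y)\chi'_l(z)$, $l\in[P_s]$, of the group $\mathbb F_2^{k_1}\times\mathbb F_2^{k_2}$. They take values $\pm1$, have mean zero and are orthogonal. Row $(\ell,i,y)$ of $X$ is
\[
\Big(e_{(\ell,i)},\ \ e_\ell\otimes\big(\chi_l(y)\,16^{il}\big)_{l\in[P_s]}\Big)\in\mathbb R^a\times\mathbb R^{(a/s)P_s},
\]
padded with zeros to length $p$. Here $e$ denotes a standard basis vector. All other rows are zero.

Partition the cells into $d'$ \emph{groups} of $s$ cells. If $q\ge p$, a group consists of the cells with a given $(\ell,v)$. If $q<p$, split $[b]$ into $r$ intervals of length $s$. A group then consists of the cells with a given $(\ell,i)$ and with $v$ in a given interval. An $a\times b$ matrix that is constant on groups has at most $r$ distinct rows or at most $r$ distinct columns, so its rank is at most $r$.

\paragraph{Step 3: a random Bayes rule.}
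Make the following choices independently. Give each group $G$ a fair sign $\sigma_G$. Mark each cell with probability $\beta$. Give each pair $(\ell,v)$ a fair sign $\omega_{\ell v}$ and a map $T_{\ell v}$ from Lemma \ref{le:paths}. (If $s=1$, every cell is marked and no maps are needed.) On a cell $(\ell,i,v)$ in group $G$, define
\[
f=\begin{cases}\sigma_G&\text{if the cell is marked},\\
\omega_{\ell v}\,\chi_{l}(y)\chi'_{l}(z)\ \text{ with }l=T_{\ell v}(i)&\text{otherwise.}\end{cases}
\]
Outside $\mathcal A$, let $f=1$. We take $g=hf$.

To see that $f=\sign(XM^B)$, define column $(v,z)$ of $M^B$ as follows. Coordinate $(\ell,l)$ of its second part is $\omega_{\ell v}\chi'_l(z)w_l^{T_{\ell v}}$. Coordinate $(\ell,i)$ of its first part is zero if the cell $(\ell,i,v)$ is unmarked, and a sufficiently large positive multiple of $\sigma_G$ if it is marked. All other coefficients vanish. Lemma \ref{le:real} gives the required signs, so Assumption \ref{ass} holds.

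\paragraph{Step 4: the oracle.}
Consider the matrix whose first part equals $\sigma_G$ on every cell of $G$, and whose other coefficients vanish. It has rank at most $r$. Its classifier agrees with $f$ outside $\mathcal A$, on all marked cells, and on half of each unmarked cell. Averaging over $f$ gives
\begin{equation}\label{oracle}
\E\,\cE_r\le\alpha h(1-\beta)/2 .
\end{equation}

\paragraph{Step 5: an arbitrary estimator.}
Let primes refer to an independent copy of the choices in Step 3. By orthogonality of the characters,
\[
ab\,\langle f,f'\rangle=\sum_{\ell,v}\omega_{\ell v}\omega'_{\ell v}\tilde N_{\ell v}+\sum_G\sigma_G\sigma'_GZ_G .
\]
Here $Z_G\sim\operatorname{Bin}(s,1/s)$ counts the cells of $G$ marked in both copies. The variable $\tilde N_{\ell v}$ counts the $i$ whose cell is unmarked in both copies and for which $T_{\ell v}(i)=T'_{\ell v}(i)$. It is at most the number $N_{\ell v}$ of agreements of these two maps. Each sum has $d'$ terms.

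Put $\theta=2m\alpha h^2/(ab)=2Q/\nu\le1/256$. For $x\ge0$ we have $\cosh(\theta x)\le1+\theta^2e^x$. Also $\E e^{Z_G}\le e^{e-1}\le8$. We average over the signs, bound $\tilde N_{\ell v}$ by $N_{\ell v}$, and use independence and Lemma \ref{le:paths}:
\[
\E\exp\big(2m\alpha h^2\langle f,f'\rangle\big)
\le\prod_{\ell,v}\E\cosh(\theta N_{\ell v})\prod_G\E\cosh(\theta Z_G)
\le\exp(16\theta^2d').
\]
Lemma \ref{le:info} now gives $(\E\langle\hat f,f\rangle)^2\le64\theta/s\le\beta^2/4$. Since $\cE(\hat f)\ge\alpha h(1-\langle\hat f,f\rangle)/2$, comparison with \eqref{oracle} yields
\begin{equation}\label{gap}
\fR_\delta(X)\ge\frac{\alpha h}2\Big[\frac\beta2-\delta(1-\beta)\Big]\ge\frac{\alpha h\beta}8 .
\end{equation}

\paragraph{Step 6: conclusion.}
By Step 1, $\alpha\ge d's/(1024\,mh^2)$. Therefore
\[
\fR_\delta(X)\ge\frac{c\,d'\sqrt s}{mh}\ge\frac{c\,d\sqrt S}{\Lambda^3mh}
=\frac{c}{\Lambda^3}\,\psi\big(\min(\kappa,\nu)\big).
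\]
It remains to treat $mh^2<d$. Define $h'\ge h$ by $h'^2=\min\{1,d/m,nq/(512m)\}$. Run the construction with $h'$ in place of $h$, also in $\nu$, and with $s=1$ and $Q=\min(Q_1,Q_2)$. Then $d'=d$, and $\alpha\ge\min\{1/4,\,d/(1024\,mh'^2)\}\ge1/1024$. Since $nq\ge d$, inequality \eqref{gap} gives $\fR_\delta(X)\ge ch'\ge c\min(1,\sqrt{d/m})$. \qed

\subsection{Proof for Proposition \ref{pr:upper}}

Warren's theorem \cite{warren} states that $K\ge v$ polynomials of degree at most two in $v$ real variables have at most $(8eK/v)^v$ strict sign patterns. As in \cite{saj}, apply it to the entries of $XUV^\top$, where $U$ and $V$ have $k$ columns and $v=k(p+q)$. Adding a small positive constant to every entry accounts for $\sign(0)=1$. We obtain
\begin{equation}\label{count}
\log|\cF_k|\le Ck\max(p,q)\log(en),\qquad \operatorname{VC}(\cF_k)\le Ck\max(p,q).
\end{equation}
Put $\epsilon_k=k\max(p,q)\log(enm)/m$ and $\cE_m(f)=R_m(f)-R_m(f^B)$. By Bernstein's inequality, \eqref{margin} and a union bound, with probability at least $1-1/m$,
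\begin{equation}\label{dev}
|\cE(f)-\cE_m(f)|\le C_0\Big(\sqrt{\min\{1,\cE(f)/h\}\,\epsilon_k}+\epsilon_k\Big)
\quad\text{for all $k$ and } f\in\cF_k .
\end{equation}
The complementary event adds at most $1/m$ to an expected excess risk. Let $f^*$ minimize $R$ over $\cF_r$.

\paragraph{Empirical risk minimization.}
On the event \eqref{dev}, the minimizer $\hat f$ over $\cF_r$ satisfies
\[
\cE(\hat f)\le\cE_r+2C_0\Big(\sqrt{\min\{1,\cE(\hat f)/h\}\,\epsilon_r}+\epsilon_r\Big).
\]
This gives the remainder $C\min(1,\sqrt{\epsilon_r})$. For $\delta>0$, the last term is also at most $\frac{\delta}{1+\delta}\cE(\hat f)+C\epsilon_r/(h\delta)$. Hence $\cE(\hat f)\le(1+\delta)\cE_r+C\epsilon_r/(h\delta)$.

\paragraph{The penalized estimator.}
Let $\bar\epsilon=\epsilon_{\min(p,q)}$, so that $\operatorname{pen}(k)=A\sqrt{\epsilon_k\bar\epsilon}/h$. Let $\hat k$ be the selected rank. Comparison with $f^B$ gives $\cE_m(\hat f_{\rm pen})\le A\bar\epsilon/h$. For large $A$, \eqref{dev} then gives $\cE(\hat f_{\rm pen})\le3A\bar\epsilon/h$.

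For any $f\in\cF_k$ with $\cE(f)\le3A\bar\epsilon/h$, the right side of \eqref{dev} is at most $C_0(\sqrt{3A}+1)\sqrt{\epsilon_k\bar\epsilon}/h\le\operatorname{pen}(k)$, again for large $A$. So either $\cE(\hat f_{\rm pen})\le\cE(f^*)$, or this applies to both classifiers and
\[
\cE(\hat f_{\rm pen})\le\cE_m(\hat f_{\rm pen})+\operatorname{pen}(\hat k)\le\cE_m(f^*)+\operatorname{pen}(r)\le\cE_r+2\operatorname{pen}(r).
\]
This holds for every $r$, which proves the last claim of the proposition. As $\operatorname{pen}(r)=A\log(enm)\,d\sqrt\kappa/(mh)$, the first claim also follows.

\paragraph{Complete responses.}
Let $\phi$ be the mean of $\hat\rho$, and let $\hat\E$ average over $f,f'\sim\hat\rho$. Write $\Delta(f,f')$ for the set of entries where $f\ne f'$. The projection inequality gives
\[
\sum_xY_x(\phi_x-f^*_x)\ge\frac{h^2}4\sum_x\phi_x(\phi_x-f_x^*)
=\frac{h^2}2\,\hat\E\big[|\Delta(f,f^*)|-|\Delta(f,f')|\big].
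\]
At entry $x$, the majority has mean $\phi_x+Y_x\hat\E\mathbf 1\{f_x\ne f'_x\}$. Since $R(f)=\frac12-\frac1{2m}\sum_xg_xf_x$, it follows that
\[
2m\,\hat\E\big[R(\hat f_{\rm maj})-R(f^*)\big]\le
\max_{f\in\cF_r}\sum_{x\in\Delta(f,f^*)}\Big[2f_x(Y_x-g_x)-\frac{h^2}2\Big]
+\max_{f,f'\in\cF_r}\sum_{x\in\Delta(f,f')}\Big[\frac{h^2}2-g_xY_x\Big].
\]
Hoeffding's lemma gives $\E e^{t(Y_x-g_x)}\le e^{t^2/2}$, and we have $|g_x|\ge h$. Hence each sum $W$ in the first maximum has $\E e^{h^2W/4}\le1$, and each sum in the second has $\E e^W\le1$. The expected maxima are thus at most $4h^{-2}\log|\cF_r|$ and $2\log|\cF_r|$. By \eqref{count}, the regret of $\hat f_{\rm maj}$ is at most $Cd\log(en)/(mh^2)$. \qed

\subsection{Proof for Proposition \ref{pr:aon}}

We may assume that $p$ is large. Let $s=\lfloor p/(27\log^2(ep))\rfloor$, so that $P_s\le p$. Choose $k$ with $P_s<2^k\le2P_s$, and distinct nonconstant characters $\chi_l$, $l\in[P_s]$, of $\mathbb F_2^k$. The points are $(\chi_l(y)16^{il})_{l\in[P_s]}$ for $(i,y)\in[s]\times\mathbb F_2^k$, padded with zeros.

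Draw $T$ from Lemma \ref{le:paths}. By Lemma \ref{le:real}, $f(i,y)=\chi_{T(i)}(y)$ is a halfspace on these points, and $\langle f,f'\rangle=N/s$. Apply Lemma \ref{le:info} with one response, $\alpha=h=1$ and $m=\lfloor s/2\rfloor$. Any learner using at most $m$ examples satisfies $(\E\langle\hat f,f\rangle)^2\le(2\log8)/m$. Its expected error is $(1-\E\langle\hat f,f\rangle)/2$, and the claim follows. \qed

\subsection{Proof for Theorem \ref{th:A}}

Here $\cE=R$.

\paragraph{Upper bound.}
We use Theorem 1 of \cite{mqz}, integrated over the confidence level. For every class of VC dimension $v\ge1$, it gives a learner such that, under every distribution,
\[
\E R(\hat f)\le R^*+C\big(\sqrt{R^*v/m}+v/m\big),
\]
where $R^*$ is the smallest risk in the class.

We may assume $m\ge2$. On half of the sample, run this learner for $\cF_r$ and for $\cF_{\min(p,q)}$, obtaining $f_1$ and $f_2$. By \eqref{count},
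\[
\E R(f_1)\le\cE_r+C\big(\sqrt{\cE_rd/m}+d/m\big),\qquad \E R(f_2)\le C_1pq/m .
\]
The first inequality gives the remainders $C\min(1,\sqrt{d/m})$ and, for $\delta>0$, $Cd/(m\delta)$.

Next, let $\hat f$ be whichever of $f_1,f_2$ makes fewer errors on the remaining $m'$ observations. Given the first half, let the two risks be $u$ and $u+\gamma$, with $\gamma\ge0$. By Chebyshev's inequality, the expected loss from choosing wrongly is at most
\[
\min\Big\{\gamma,\frac{2u+\gamma}{m'\gamma}\Big\}\le\sqrt{2u/m'}+1/m' .
\]
Hence $\E R(\hat f)\le\min\{\E R(f_1),\E R(f_2)\}+C\sqrt{pq}/m$. Use the bound for $f_2$ if $\cE_r\ge C_1pq/m$, and the bound for $f_1$ otherwise. In both cases $\E R(\hat f)\le\cE_r+C\sqrt{d\,pq}/m$.

\paragraph{Lower bound for bounded $\kappa$.}
Let $\kappa_0$ be a large absolute constant. If $\kappa<\kappa_0$, then $\psi(\kappa)\le C\min(1,d/m)$ and the classical argument applies. Take $X=I_p$. The $d$ entries in $r$ rows (if $q\ge p$) or $r$ columns (if $q<p$) can be given arbitrary values $\pm1$ by a matrix of rank at most $r$. Choose these values uniformly at random. Spread mass $\alpha=\min\{1,(d-1)/(2m)\}$ evenly over $d-1$ of the entries, and put the rest on the last. Each of the $d-1$ entries is unseen with probability at least $1/2$. The expected risk is therefore at least $\alpha/4$, while $\cE_r=0$.

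\paragraph{Construction for $\kappa\ge\kappa_0$.}
Put $k=\lceil2\log\kappa\rceil$, $a=\lfloor p/2\rfloor$ and $b=\lfloor p/(4k)\rfloor\ge p/(8k)$. The rows of $X$, padded with zeros, are $(0,0,1)$ and all vectors
\[
(e_u,\ e_\ell\otimes z,\ x_0),\qquad u\in[a],\ \ell\in[b],\ z\in\{-1,1\}^k,\ x_0\in\mathbb Z,\ |x_0|\le k\kappa+3 .
\]
This design has the stated size. Cut the shorter side of the array $[a]\times[q]$ into $r$ intervals of equal, maximal length, discarding any remainder. A \emph{group} is the product of one interval with one index of the longer side. There are $d'\ge d/3$ groups, and together they cover at least $q/2$ columns evenly. Set
\[
\mu=\min\{m,\ 10^{-3}d\min(\kappa,\delta^{-2})\},\qquad \alpha=\mu/m,\qquad
\beta=\min\{1,\tfrac14\sqrt{d'/\mu}\}.
\]
Then $\beta\ge\max(\kappa^{-1/2},4\delta)$.

Independently, give each group a fair sign $\sigma_G$, and each pair $(\ell,j)$ a vector $w_{\ell j}$ uniform on $[-\kappa,\kappa]^k$. Column $j$ of $M^B$ is $(0,-w_{1j},\dots,-w_{bj},1)$. With probability $1-\alpha$, an observation is the row $(0,0,1)$ in column $1$, with label $1$. Otherwise it is \emph{active}. In that case, draw a group $G$, a pair $(u,j)\in G$, and $\ell,z$ uniformly. Draw a sign $Y$ with mean $\beta\sigma_G$, and set
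\[
x_0=\lfloor w_{\ell j}^\top z+2Y\rfloor .
\]
Then $Y(x_0-w_{\ell j}^\top z)\ge1$, so the labels are noiseless and have the stated margin. The matrix with coefficient $\sigma_G$ at each $(u,j)\in G$, and zeros elsewhere, has rank at most $r$. It shows that $\cE_r\le\alpha(1-\beta)/2$.

\paragraph{Analysis.}
Consider an active test observation, whose label $Y$ is marginally fair. We give the learner extra information in two parts.
\begin{enumerate}
\item[(i)] The values $(u,j,\ell,z)$ of all active observations, including the test observation, and the training labels.
\item[(ii)] The real numbers $w_{\ell j}^\top z$ for the active training observations, and $w_{\ell j}^\top z+2Y$ for the test observation.
\end{enumerate}
These determine the sample and the test entry. Let $\tau$ be the total variation distance between their laws given $Y=1$ and given $Y=-1$. Every estimator has average risk at least $\alpha(1-\tau)/2$.

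Part (i) depends on $Y$ only through the sign of the test group $G$, and $\mathbb P(\sigma_G=1\mid Y)=(1+\beta Y)/2$. The laws of $K$ independent signs with mean $\beta$ and with mean $-\beta$ have Hellinger affinity $(1-\beta^2)^{K/2}$, so they are at distance at most $\beta\sqrt K$. A group contains $\mu/d'$ training observations on average. Part (i) therefore contributes at most $\beta^2\sqrt{\mu/d'}\le\beta/4$ to $\tau$.

For part (ii), let $z_1,\dots,z_t$ come from the training observations with the same $(\ell,j)$ as the test observation. The count $t$ is binomial with mean at most $2\mu/(bq)\le k/60$. Take a matrix whose rows form a basis of their span, and let $I\subset[k]$ index a maximal square minor of largest absolute value. Then $|I|\le t$. By Cramer's rule, for each $l\notin I$ there is a vector
\[
v_l=e_l-\sum_{i\in I}c_{li}e_i,\qquad |c_{li}|\le1,
\]
orthogonal to $z_1,\dots,z_t$. Given the coordinates in $I$ of the test vector $z$, the events $|v_l^\top z|\ge1$ are independent, and each has probability at least $1/2$. They all fail with probability at most
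\[
\E\,2^{t-k}\le e^{k/60}2^{-k}\le1/\kappa .
\]
Otherwise, a multiple $v$ of some $v_l$ has $v^\top z=4$ and $\|v\|_1\le4k$. Replacing $(w_{\ell j},Y=1)$ by $(w_{\ell j}+v,Y=-1)$ leaves part (ii) unchanged. This translation moves the law of $w_{\ell j}$ by at most $\|v\|_1/(2\kappa)\le2k/\kappa$ in total variation. Moreover, the vectors $w_{\ell j}$ are independent of $Y$ and of part (i). Thus, for large $\kappa_0$,
\[
\tau\le\frac\beta4+\frac{2k+1}{\kappa}\le\frac\beta2 .
\]
We conclude that
\[
\fR_\delta(X)\ge\frac\alpha2\Big[1-\frac\beta2-(1+\delta)(1-\beta)\Big]\ge\frac{\alpha\beta}8
=\frac1{8m}\min\Big\{\mu,\frac{\sqrt{d'\mu}}4\Big\}\ge c\,\psi(\kappa).
\]
\qed

\end{document}
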